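# Multi-Rate Reflection: Maximal and Distributionally Robust Losses Can Be Minimized Deterministically in $O(N/\varepsilon+1/\varepsilon^2)$ Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The subgradient method minimizes the maximum of $N$ convex Lipschitz losses to accuracy $\varepsilon$ with $O(N/\varepsilon^2)$ queries to individual losses. The known dimension-free improvements rely on random sampling, and the lower bound for deterministic algorithms is only $\Omega(N/\varepsilon+1/\varepsilon^2)$. We close this gap with a deterministic algorithm that uses $O(N/\varepsilon+1/\varepsilon^2)$ queries. The bound has no logarithmic factors and requires neither smoothness nor a proximal oracle. It holds for distributionally robust optimization with an *arbitrary* uncertainty set, and it is optimal among deterministic algorithms for every set that contains the uniform distribution. For general sets, it also improves on the best randomized bound that we know. The algorithm visits each loss at its own rate and doubles that rate when the loss drifts away from the others. A single quadratic potential pays for both the queries and the doublings.

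## 1 Introduction

Many learning problems ask for one parameter $x$ that performs well on $N$ losses $f_1,\dots,f_N$, one for each example, group, or task. Evaluating a loss and its subgradient is usually the expensive operation, so the cost of an algorithm is measured by the number of such queries [12, 17]. In this introduction, the losses are convex and $1$-Lipschitz, the domain is the Euclidean unit ball, and the dimension is unrestricted.

A small average loss can hide a large loss on a rare example or a minority group. This motivates minimizing the maximal loss $\max_i f_i(x)$ [16]. More generally, distributionally robust optimization (DRO) minimizes $\sup_{p\in\mathcal U}\sum_i p_if_i(x)$ for a set $\mathcal U$ of distributions. These objectives are costly because one must evaluate all $N$ losses to find out which of them matter at a given point. The subgradient method does so at each of its $O(1/\varepsilon^2)$ steps and makes $O(N/\varepsilon^2)$ queries. Carmon et al. [3] were the first to improve on this for the maximal loss. Their line of work reached $\tilde O(N/\varepsilon^{2/3}+1/\varepsilon^2)$ queries for the maximal loss [1] and for group and $f$-divergence uncertainty sets [2].

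These results leave two questions. First, they depend on sampling. For deterministic algorithms, the constructions of [12, 17] give the lower bound $\Omega(N/\varepsilon+1/\varepsilon^2)$, while the best dimension-free upper bound for the maximal loss has, to our knowledge, remained $O(N/\varepsilon^2)$. The gap is a factor of $\min\{N,1/\varepsilon\}$. Second, the sampling schemes use the structure of particular uncertainty sets. For an arbitrary $\mathcal U$, we know of no improvement on $O(N/\varepsilon^2)$, even with randomization.

We determine the deterministic complexity up to a constant factor, with one algorithm for all uncertainty sets. We first define the problem and recall the lower bound. We then present the algorithm and prove the matching upper bound.

### 1.1 Our contribution

We consider objectives $\varphi(f_1(x),\dots,f_N(x))$, where $\varphi$ is a known convex, monotone aggregator. This covers the maximum, conditional value at risk, spectral risk measures, and constrained or penalized DRO.

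Our main result is that $O(N/\varepsilon+1/\varepsilon^2)$ deterministic queries suffice, with an absolute constant that does not depend on $\varphi$. Hence the deterministic complexity is $\Theta(N/\varepsilon+1/\varepsilon^2)$ for every uncertainty set that contains the uniform distribution, including the whole simplex. When $N\le1/\varepsilon$, minimizing the worst of $N$ losses costs the same, up to a constant, as minimizing one loss. We also obtain the tight bound under quadratic growth.

The main technical difficulty is to control *every* loss. A splitting method maintains one copy of the parameter per loss, and its quadratic potential bounds only the mean squared disagreement between the copies. A robust objective can put all of its weight on the worst copy. We turn the mean-square bound into a uniform bound by visiting troublesome losses more often, and we show that this at most doubles the total number of visits.

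## 2 Deterministic Robust Optimization

Let $X\subseteq\mathbb R^d$ be a known closed convex set, let $f_1,\dots,f_N:X\to\mathbb R$ be unknown convex losses, and write $f=(f_1,\dots,f_N)$. A *query* $(i,x)\in[N]\times X$ returns $f_i(x)$ and an arbitrary vector $g$ such that
$$\|g\|\le G\qquad\text{and}\qquad f_i(y)\ge f_i(x)+\langle g,y-x\rangle\quad\text{for all }y\in X.$$
In particular, each loss is $G$-Lipschitz on $X$. Norms are Euclidean, and inequalities between vectors are coordinatewise.

An *aggregator* is a convex function $\varphi:\mathbb R^N\to\mathbb R$ that is nondecreasing in each coordinate and satisfies $\varphi(s+t\mathbf 1)=\varphi(s)+t$ for all $t\in\mathbb R$. The objective is
$$F(x)=\varphi(f(x)),$$
which is convex and $G$-Lipschitz. The algorithm knows $\varphi$, $G$, a point $x_{\rm init}\in X$, and a bound $R$ on the distance from $x_{\rm init}$ to some minimizer of $F$. It must return an *$\varepsilon$-solution*, that is, a point $\hat x\in X$ with $F(\hat x)\le F^*+\varepsilon$, where $F^*=\min_XF$.

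We call $\varphi$ *robust* if also $\varphi(0)=0$ and $\varphi(s)\ge\frac1N\sum_is_i$. For every nonempty set $\mathcal U$ of distributions on $[N]$ and every penalty $\psi:\mathcal U\to[0,\infty)$, the function
$$\varphi(s)=\sup_{p\in\mathcal U}\ \{\langle p,s\rangle-\psi(p)\}$$
is an aggregator. It is robust when the uniform distribution lies in $\mathcal U$ and has zero penalty. The maximal loss is the case where $\mathcal U$ is the simplex and $\psi=0$.

We start with the lower bound, for which we claim no novelty. The two constructions are due to Woodworth and Srebro [17] and Nemirovski and Yudin [12]. We include the proof to show that they apply to every robust aggregator.

**Proposition 2.1.** *Let $N\ge2$, let $\varphi$ be robust, and let $0<\varepsilon\le GR/16$. If $X$ is a ball of radius $R$ in sufficiently large dimension, then every deterministic algorithm needs at least*
$$\max\left\{\frac{NGR}{24\varepsilon},\ \frac{G^2R^2}{\varepsilon^2}-1\right\}$$
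*queries in the worst case to find an $\varepsilon$-solution.*

*Proof.* By scaling, let $G=R=1$ and let $X$ be centered at $x_{\rm init}=0$. Suppose that the algorithm makes at most $T$ queries.

For the first bound, let $h=\lfloor N/2\rfloor$ and $m=\lceil T/h\rceil+1$. Divide the queries into consecutive blocks $1,\dots,m-1$ of length at most $h$. Block $m$ consists of the output point $\hat x$ and queries no loss. Let $I_k$ be the set of losses not queried in block $k$, so that $|I_k|\ge N/2$. At the end of block $k$, choose a unit vector $v_k$ orthogonal to $v_1,\dots,v_{k-1}$ and to all points in blocks $1,\dots,k$. Define
$$D_1(x)=\frac1{\sqrt m}-\langle v_1,x\rangle,\qquad D_k(x)=\langle v_{k-1}-v_k,x\rangle\quad(k\ge2),\qquad f_i(x)=\frac1{2\sqrt m}\sum_{k:\,i\in I_k}|D_k(x)|.$$
Each $f_i$ is convex and $1$-Lipschitz. The oracle uses the subgradient $0$ for $|\cdot|$ at $0$. For a query $(i,x)$ in block $k$, the $k$-th term is absent from $f_i$, and $D_l(x)=0$ for $l>k$. The answer thus depends only on choices made in earlier blocks, so the construction is consistent.

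All losses vanish at the unit vector $m^{-1/2}\sum_kv_k$, so $F^*\le0$. On the other hand, $\sum_kD_k(\hat x)=m^{-1/2}$, and hence
$$F(\hat x)\ge\frac1N\sum_if_i(\hat x)\ge\frac1{4\sqrt m}\sum_k|D_k(\hat x)|\ge\frac1{4m}.$$
Since $m\le3T/N+2$ and $\varepsilon\le1/16$, an $\varepsilon$-solution requires $T\ge N/(24\varepsilon)$.

For the second bound, regard $\hat x$ as query $T+1$. Choose orthonormal vectors $v_1,\dots,v_{T+1}$ with $v_j$ orthogonal to the first $j$ query points. Let every loss equal $\max_j\langle v_j,x\rangle$, so that $F$ equals this function too. The oracle returns the maximizing vector of least index, so its $j$-th answer depends only on $v_1,\dots,v_j$. We have $F(\hat x)\ge0$, whereas $F=-1/\sqrt{T+1}$ at $-\sum_jv_j/\sqrt{T+1}$. Thus $T+1\ge1/\varepsilon^2$. ∎

An algorithm that matches this bound faces three obstacles.

- It may need $1/\varepsilon^2$ subgradient steps, but when $N\ge1/\varepsilon$ it can afford only $O(1/\varepsilon)$ evaluations of $F$.
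- Different losses are observed at different points, while the output must be one point that is good for all of them.
- It cannot spend $1/\varepsilon^2$ queries on each loss. Work on one loss must count as progress on the others.

We use the following normalization.

**Assumption 2.2.** $G=1$, the set $X$ contains $0$ and lies in the unit ball, and $f(0)=0$. Consequently, $f(x)\in[-1,1]^N$ on $X$.

This costs $N$ queries and loses no generality. Restrict $X$ to the ball of radius $R$ around $x_{\rm init}$, and map this ball to the unit ball. Then replace $f_i(x)$ by $(f_i(x_{\rm init}+Rx)-f_i(x_{\rm init}))/(GR)$, replace $\varphi(s)$ by $\varphi(f(x_{\rm init})+GRs)/(GR)$, and replace $\varepsilon$ by $\varepsilon/(GR)$.

Losses are accessed only through the following subroutine. It uses cutting planes to approximately project a point $(q,c)\in\mathbb R^d\times\mathbb R$ onto the epigraph of one function $\phi$, with respect to
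$$\omega(x,\sigma)=\tfrac12\|x-q\|^2+\tfrac\gamma2(\sigma-c)^2.$$

> **Algorithm 1: $\mathrm{Cut}(\phi,q,c,\gamma,\delta)$**
>
> For $j=0,1,2,\dots$:
>
> 1. Let $(x_j,\sigma_j)$ minimize $\omega$ over $P_j=\{(x,\sigma)\in X\times\mathbb R:\ \sigma\ge\ell_k(x)\text{ for all }k<j\}$. Set $\lambda_j=\gamma(\sigma_j-c)$.
> 2. Query $\phi$ at $x_j$ to get a subgradient $g_j$. Set $\ell_j(x)=\phi(x_j)+\langle g_j,x-x_j\rangle$.
> 3. If $\phi(x_j)\le\sigma_j+\delta$, return $(x_j,\sigma_j,\lambda_j)$.

The number $\lambda$ that it returns measures both its progress and its cost.

**Proposition 2.3.** *Let $\phi:X\to(-\infty,1]$ be convex, with an oracle whose subgradients have norm at most $1$. Let $0<\gamma\le1$ and $\delta>0$. Algorithm 1 terminates, and its output $(x,\sigma,\lambda)$ has the following properties.*

*(a) $x\in X$, $\ \phi(x)\le\sigma+\delta$, $\ c\le\sigma\le\max\{c,1\}$, and $0\le\lambda\le1+|c|$.*

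*(b) For every $(u,\tau)\in X\times\mathbb R$,*
$$\langle x-q,x-u\rangle+\gamma(\sigma-c)(\sigma-\tau)\le\lambda\,(\phi(u)-\tau).$$

*(c) The number of queries is at most $2+24\lambda/\delta$.*

Parts (a) and (b) follow from the optimality conditions, in which $\lambda$ is the sum of the Lagrange multipliers. Part (c) compares the increase of $\omega$ at each step with the increase that remains. The full proof is in Appendix A.

The main algorithm solves a feasibility problem. Given a closed convex set $S\subseteq[-1,1]^N$ of acceptable loss vectors, it looks for a point whose losses are nearly dominated by a member of $S$. It runs on a virtual clock $t\in[0,K]$. Loss $i$ has a *rate* $n_i$, a last visit time $t_i$, and an *anchor* $a_i\in\mathbb R^d\times\mathbb R$. A *shared point* $b$ is passed from each visit to the next, whichever losses they concern.

> **Algorithm 2: Multi-Rate Reflection$(S,\delta)$**
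>
> Set $K=\lceil16/\delta\rceil$, $t=0$, $b=0$, $B=0$. For all $i$, set $n_i=1$, $t_i=0$, $a_i=0$.
>
> While $t<K$:
>
> 1. Let $(z,s)$ minimize $\sum_in_i^2\,\|(z,s_i)-a_i\|^2$ over $X\times S$.
> 2. Let $t'=\min_i(t_i+1/n_i)$. Record $(z(\tau),s(\tau))=(z,s)$ for $\tau\in[t,t')$, and set $t\leftarrow t'$.
> 3. For each $i$ with $t_i+1/n_i=t$, in increasing order, *visit* $i$:
>    - (i) Set $\theta=n_i/N$, $\ \bar y=n_i\int_{t_i}^t(z(\tau),s_i(\tau))\,d\tau$, and $(r,c)=2\bar y-a_i$.
>    - (ii) Set $(x,\sigma,\lambda)=\mathrm{Cut}\left(f_i-\delta,\ \frac{b+\theta r}{1+\theta},\ c,\ \frac\theta{1+\theta},\ \delta\right)$.
>    - (iii) Set $a_i\leftarrow2(x,\sigma)-(r,c)$, $\ b\leftarrow x$, $\ t_i\leftarrow t$, $\ B\leftarrow B+\delta\lambda$.
>    - (iv) If $\|a_i\|>5$, set $a_i\leftarrow0$, $\ n_i\leftarrow2n_i$, $\ B\leftarrow B+\theta$.
>    - (v) If $B>1$, stop and report *infeasible*.
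>
> Return $(\bar z,\bar s)=\frac1K\int_0^K(z(\tau),s(\tau))\,d\tau$.

All integrals are finite sums, and queries occur only in step (ii).

**Theorem 2.4.** *Suppose that Assumption 2.2 holds. Let $S\subseteq[-1,1]^N$ be nonempty, closed, and convex, and let $0<\delta\le1$.*

*(a) Algorithm 2 makes at most $68N/\delta+240/\delta^2$ queries.*

*(b) If it returns $(\bar z,\bar s)$, then $\bar z\in X$, $\bar s\in S$, and $f(\bar z)\le\bar s+3\delta\mathbf 1$.*

*(c) If some $u\in X$ satisfies $f(u)\in S$, then it does not report infeasible.*

It is instructive to see what happens if all rates are fixed at $1$. The potential below then gives $\frac1N\sum_i\|a_i\|^2=O(1)$ at time $K$, and the error on loss $i$ is $O(\delta+\|a_i\|/K)$. This allows one anchor to have norm of order $\sqrt N$, so the argument would need $K\approx\sqrt N/\delta$. Step (iv) removes this factor. An anchor at rate $n$ causes an error of only $O(\|a_i\|/(nK))$, and resetting a large anchor releases enough potential to pay for the higher rate.

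*Proof.* We first bound the anchors. By step (iv), $\|a_i\|\le5$ at the start of every visit. Since $\|\bar y\|\le\sqrt2$, we have $\|(r,c)\|\le5+2\sqrt2$. Proposition 2.3(a) gives $\|2x-r\|\le\|r\|+2$ and $|2\sigma-c|\le|c|+2$. Writing $a_i^+$ for the anchor computed in step (iii), we obtain
$$\|a_i^+\|\le5+4\sqrt2<11,\qquad\lambda\le1+|c|<9.\tag{1}$$

**Part (a).** Step (iv) increases $n_i/N$ by exactly $\theta$. Therefore, after each visit,
$$B=\delta\sum_{\text{visits so far}}\lambda+\frac1N\sum_i(n_i-1).\tag{2}$$
Every visit starts with $B\le1$, and hence with $\sum_in_i\le2N$. Rates never decrease, so every period of loss $i$ completed by that moment has length at least $1/n_i$. The number of visits, including the current one, is thus at most $K\sum_in_i\le2NK\le34N/\delta$. In particular, the algorithm terminates.

By (2), the values $\lambda$ of all visits but the last sum to at most $1/\delta$. By (1), the last is at most $9$. Proposition 2.3(c) bounds the number of queries by
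$$\frac{68N}\delta+\frac{24}\delta\left(\frac1\delta+9\right)\le\frac{68N}\delta+\frac{240}{\delta^2}.$$

**Part (b).** Convexity gives $(\bar z,\bar s)\in X\times S$. Fix a loss $i$. The time $t_i$ is always a multiple of $1/n_i$, because doubling $n_i$ preserves this property. As $K$ is an integer, the periods of loss $i$ partition $[0,K]$.

For a visit $v$ to loss $i$, let $1/n_v$ be the length of the period that it ends, let $\bar y_v$ be the average in step (i), and let $w_v=(x,\sigma)$ be the result of step (ii). Then
$$\sum_v\frac1{n_v}=K,\qquad\sum_v\frac{\bar y_v}{n_v}=K\,(\bar z,\bar s_i).$$
Steps (i) and (iii) give $a_i^+-a_i=2(w_v-\bar y_v)$. The visits made at a given rate $n$ are consecutive. They start from the anchor $0$, and no reset occurs between them. Their increments therefore telescope, and (1) yields
$$\Big\|\sum_{v:\,n_v=n}(w_v-\bar y_v)\Big\|\le\frac{11}2.$$
Let $\bar w=\frac1K\sum_vw_v/n_v$. Summing over the rates, we get
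$$\|\bar w-(\bar z,\bar s_i)\|\le\frac1K\sum_{n\in\{1,2,4,\dots\}}\frac{11}{2n}=\frac{11}K.\tag{3}$$
The function $(x,\sigma)\mapsto f_i(x)-\sigma$ is convex and $\sqrt2$-Lipschitz on $X\times\mathbb R$. By Proposition 2.3(a) with $\phi=f_i-\delta$, it is at most $2\delta$ at each $w_v$, and hence at their convex combination $\bar w$. By (3),
$$f_i(\bar z)-\bar s_i\le2\delta+\frac{11\sqrt2}K\le3\delta.$$

**Part (c).** Write $w_i^*=(u,f_i(u))$, $\ y_i(\tau)=(z(\tau),s_i(\tau))$, and $\theta_i=n_i/N$. Note that $\|w_i^*\|^2\le2$. We use the reflection identity
$$\|2y-a-w\|^2-\|a-w\|^2=4\langle y-a,\ y-w\rangle.\tag{4}$$
For the current state of the algorithm, define
$$\Psi_i=\frac{\theta_i}4\left[\big(1-n_i(t-t_i)\big)\|a_i-w_i^*\|^2+n_i\int_{t_i}^t\|2y_i(\tau)-a_i-w_i^*\|^2\,d\tau\right],$$
$$\Psi=\frac12\|b-u\|^2+\sum_i\Psi_i.$$
Since $0\le n_i(t-t_i)\le1$, we always have $\Psi\ge0$. Initially, $B=0$ and $\Psi\le\frac12+N\cdot\frac2{4N}=1$. We show that $\Psi+B$ never increases, which implies $B\le1$ throughout. There are three kinds of updates.

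*The clock advances (step 2).* The rates, anchors, and $y_i=(z,s_i)$ are constant on the interval. By (4),
$$\frac{d\Psi}{dt}=\frac1N\sum_in_i^2\,\langle y_i-a_i,\ y_i-w_i^*\rangle\le0.$$
The inequality is the optimality condition of step 1, tested at $(u,f(u))\in X\times S$.

*A loss is visited (steps (i)–(iii)).* Let $\beta=(r,c)$ and $w=(x,\sigma)$. Before the visit, $n_i(t-t_i)=1$, so Jensen's inequality gives
$$\Psi_i\ge\frac\theta4\|2\bar y-a_i-w_i^*\|^2=\frac\theta4\|\beta-w_i^*\|^2.$$
After step (iii), $\Psi_i=\frac\theta4\|2w-\beta-w_i^*\|^2$. By (4), $\Psi_i$ increases by at most $\theta\langle w-\beta,w-w_i^*\rangle$. Replacing $b$ by $x$ increases $\frac12\|b-u\|^2$ by at most $\langle x-b,x-u\rangle$. With $q=\frac{b+\theta r}{1+\theta}$ and $\gamma=\frac\theta{1+\theta}$, the change in $\Psi$ is therefore at most
$$\begin{aligned}
&\langle x-b,x-u\rangle+\theta\langle x-r,x-u\rangle+\theta(\sigma-c)(\sigma-f_i(u))\\
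&\qquad=(1+\theta)\big[\langle x-q,x-u\rangle+\gamma(\sigma-c)(\sigma-f_i(u))\big]\\
&\qquad\le-(1+\theta)\,\delta\lambda\ \le\ -\delta\lambda.
\end{aligned}$$
Here we used Proposition 2.3(b) with $\phi=f_i-\delta$ and $\tau=f_i(u)$. The decrease covers the increase $\delta\lambda$ in $B$.

*A rate doubles (step (iv)).* Before this step, $\Psi_i\ge\frac\theta4(5-\sqrt2)^2\ge3\theta$. After it, $\Psi_i=\frac{2\theta}4\|w_i^*\|^2\le\theta$. The decrease covers the increase $\theta$ in $B$. ∎

The set $S$ enters the proof only through its convexity and its containment in the cube. This is why the resulting bound does not depend on the uncertainty set. We now pass from feasibility to minimization.

**Theorem 2.5.** *For every aggregator $\varphi$ and every $0<\varepsilon\le GR$, a deterministic algorithm finds an $\varepsilon$-solution with*
$$O\left(\frac{NGR}\varepsilon+\frac{G^2R^2}{\varepsilon^2}\right)$$
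*queries, where the implied constant is absolute. For every robust aggregator, $N\ge2$, and $\varepsilon\le GR/16$, this is the optimal dimension-free bound for deterministic algorithms.*

*Proof.* Optimality is Proposition 2.1. For the upper bound, normalize as in Assumption 2.2. We maintain a point $\hat x$ and numbers $L,U$ with $L\le F^*$ and $F(\hat x)\le U$. Initially, $\hat x=0$, $U=F(0)$, and $L=U-1$.

While the width $W=U-L$ exceeds $\varepsilon$, set
$$v=L+\frac W2,\qquad\delta=\frac W{12},\qquad S=\{s\in[-1,1]^N:\varphi(s)\le v\}.$$
Run Algorithm 2 if $S$ is nonempty. If $S$ is empty or the algorithm reports infeasible, then $F^*>v$ by Theorem 2.4(c), and we set $L\leftarrow v$. Otherwise, Theorem 2.4(b) gives
$$F(\bar z)\le\varphi(\bar s+3\delta\mathbf 1)\le v+3\delta=L+\tfrac34W,$$
and we set $\hat x\leftarrow\bar z$ and $U\leftarrow v+3\delta$.

Each round reduces the width to at most $3W/4$, and the final $\hat x$ is an $\varepsilon$-solution. Every width used exceeds $\varepsilon$, so geometric summation gives $\sum1/W\le4/\varepsilon$ and $\sum1/W^2\le16/(7\varepsilon^2)$. By Theorem 2.4(a), the total cost is $O(N/\varepsilon+1/\varepsilon^2)$, which absorbs the $N$ queries for normalization. ∎

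Restarting gives the corresponding result under quadratic growth, which includes strongly convex objectives.

**Corollary 2.6.** *Suppose that $F(x)-F^*\ge\frac\mu2\operatorname{dist}(x,\arg\min_XF)^2$ on $X$ for a known $\mu>0$. A deterministic algorithm finds an $\varepsilon$-solution with*
$$O\left(\frac{NG}{\sqrt{\mu\varepsilon}}+\frac{G^2}{\mu\varepsilon}\right)$$
*queries. This is the optimal dimension-free deterministic bound for every robust aggregator when $N\ge2$ and $\varepsilon\le G^2/(2048\mu)$.*

*Proof.* Lipschitz continuity and quadratic growth imply that every point has suboptimality at most $2G^2/\mu$. A point with suboptimality at most $\Delta$ lies within $R=\sqrt{2\Delta/\mu}$ of a minimizer. Theorem 2.5 therefore halves $\Delta$ with $O(NG/\sqrt{\mu\Delta}+G^2/(\mu\Delta))$ queries. Start from $\Delta=2G^2/\mu$ and sum over the stages with $\Delta>\varepsilon$.

For the lower bound, take losses with subgradient bound $G/2$ on the ball of radius $R=\sqrt{2\varepsilon/\mu}$ around $0$, and add $\frac\mu2\|x\|^2$ to each. This adds the same term to $F$, making it $\mu$-strongly convex. The new subgradients have norm at most $G/2+\mu R\le G$. An $\varepsilon$-solution of the new problem is a $2\varepsilon$-solution of the original one. Since $2\varepsilon\le(G/2)R/16$, Proposition 2.1 applies and gives the claim. ∎

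**Remark (Composite Objectives).** Nothing in the upper bound requires the losses to be treated symmetrically. The maximum and any convex combination of aggregators are again aggregators. Thus Theorem 2.5 covers, for example, the worst conditional value at risk over an arbitrary family of overlapping groups, and the number of groups does not enter the bound.

## 3 Related Work

The closest work is the ball-acceleration approach to robust objectives. Carmon et al. [3] proved the randomized upper bound $\tilde O(N\varepsilon^{-2/3}+\varepsilon^{-8/3})$ and the lower bound $\Omega(N\varepsilon^{-2/3}+\varepsilon^{-2})$ for the maximal loss. Asi et al. [1] matched the lower bound up to logarithmic factors, and Carmon and Hausler [2] extended this rate to group and $f$-divergence DRO. Levy et al. [9] obtained randomized bounds for conditional value at risk and $\chi^2$ objectives that do not depend on $N$ but grow with the size of the uncertainty set. These methods use fewer queries than ours when $N$ is large. Ours is deterministic and places no condition on the uncertainty set.

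Deterministic improvements on the subgradient method are known under stronger assumptions. For smooth losses, one can accelerate on a softmax [13] or minimize a maximum of linearizations at each step [14, Section 2.3]. Lan and Zhang [8] give communication-optimal methods for risk-averse objectives with smooth or structured nonsmooth losses. Woodworth and Srebro [17] show that $\Theta(N/\varepsilon)$ deterministic queries are necessary and sufficient for the average loss when each query includes an exact proximal step. In our model, a query returns only a value and a subgradient.

Several ingredients of our algorithm are classical. The reflections and identity (4) come from Peaceman–Rachford splitting [10], and splitting methods that activate components at different times are studied in [5]. Algorithm 1 is a variant of the proximal bundle method [6]. Replacing a proximal step by a warm-started inner loop is the idea behind gradient sliding [7], and passing one point from loss to loss is the pattern of incremental methods [11]. Charging work to a margin goes back to the analysis of the perceptron [15]. Our doubling rule resembles Clarkson's reweighting of violated constraints [4]. The part that we believe to be new is the coupling of each loss's visiting rate to the size of its anchor, which makes one quadratic potential control every loss without a logarithmic factor.

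## 4 Discussions

### 4.1 Limitation: Computation Between Queries

Our guarantees count queries. Algorithm 2 also solves convex quadratic problems over known sets: a weighted projection onto $X\times S$ in step 1, and the cutting-plane problems in Algorithm 1. For the maximal loss, $S$ is a box, so step 1 is a weighted average followed by a projection onto $X$ and coordinatewise clipping. For a complicated uncertainty set, this step may be expensive. We have not optimized the constants or evaluated the method numerically.

### 4.2 Limitation: Euclidean Geometry

Identity (4) relies on an inner product on the parameter space. Our proof therefore does not give a mirror-descent analogue, for example for losses that are Lipschitz in the $\ell_1$ norm on a simplex.

### 4.3 The Value of Randomization

Randomized algorithms need $\Omega(1/\varepsilon^2)$ queries even for a single loss [12, 18]. Theorem 2.5 thus shows that randomization gives at most a constant-factor advantage for any aggregator when $N=O(1/\varepsilon)$. For the maximal loss and large $N$, comparison with [1, 3] shows that the advantage is a factor of $\varepsilon^{-1/3}$, up to logarithms. We do not know whether the randomized rate $\tilde O(N\varepsilon^{-2/3}+\varepsilon^{-2})$ is attainable for every uncertainty set.

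## 5 Conclusion

We determined the deterministic first-order query complexity of robust convex optimization.

- We introduced Multi-Rate Reflection, which approximately meets any feasible convex requirement on $N$ losses with $O(N/\delta+1/\delta^2)$ queries (Algorithm 2, Theorem 2.4).
- We derived tight bounds for the maximal loss and for every uncertainty set that contains the uniform distribution.
  - The complexity is $\Theta(NGR/\varepsilon+G^2R^2/\varepsilon^2)$ for convex Lipschitz losses (Theorem 2.5).
  - It is $\Theta(NG/\sqrt{\mu\varepsilon}+G^2/(\mu\varepsilon))$ under quadratic growth (Corollary 2.6).
- We showed that both upper bounds hold for arbitrary uncertainty sets, with absolute constants.

## Appendix A: Proof of Proposition 2.3

Write $w_j=(x_j,\sigma_j)$, and let $\Pi_X$ denote the Euclidean projection onto $X$. Since $P_0=X\times\mathbb R$, we have $w_0=(\Pi_X(q),c)$.

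**Parts (a) and (b).** The constraints $\sigma\ge\ell_k(x)$ hold strictly when $\sigma$ is large. Hence, for each $j$, there are multipliers $\alpha_0,\dots,\alpha_{j-1}\ge0$ such that $w_j$ minimizes
$$\omega(x,\sigma)+\sum_{k<j}\alpha_k(\ell_k(x)-\sigma)$$
over $X\times\mathbb R$, and $\alpha_k(\ell_k(x_j)-\sigma_j)=0$ for every $k<j$. Minimizing over $\sigma$ and $x$ separately gives
$$\sum_{k<j}\alpha_k=\gamma(\sigma_j-c)=\lambda_j,\qquad x_j=\Pi_X\Big(q-\sum_{k<j}\alpha_kg_k\Big).$$
Thus $\lambda_j\ge0$ and $\sigma_j\ge c$. Since $\Pi_X$ is nonexpansive and $\|g_k\|\le1$,
$$\|x_j-x_0\|\le\lambda_j.\tag{5}$$
If $\sigma_j>c$, some multiplier is positive, so $\sigma_j=\ell_k(x_j)\le\phi(x_j)\le1$ for some $k$. Therefore $\sigma_j\le\max\{c,1\}$ and $\lambda_j\le1+|c|$ at every iteration. Together with the stopping rule, this proves (a).

For $w=(u,\tau)\in X\times\mathbb R$, first-order optimality and complementary slackness give
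$$\langle\nabla\omega(w_j),w_j-w\rangle\le\sum_{k<j}\alpha_k(\ell_k(u)-\tau)\le\lambda_j(\phi(u)-\tau).\tag{6}$$
At the final iteration, this is (b).

**Termination and part (c).** Suppose that the algorithm reaches an iteration $m\ge2$, and put $\lambda=\lambda_m$. We prove that
$$m-1\le\frac{24\lambda}\delta.\tag{7}$$
Since $\lambda\le1+|c|$, this implies termination. Stopping at iteration $m$ takes $m+1$ queries, so (7) also implies (c), which is immediate when $m\le1$.

Let $h_j=\phi(x_j)-\sigma_j$, so that $h_j>\delta$ for $j<m$. Both $\phi$ and $\ell_{j-1}$ are $1$-Lipschitz on $X$, and they agree at $x_{j-1}$. Hence, for $j\ge1$,
$$h_j\le\phi(x_j)-\ell_{j-1}(x_j)\le2\|x_j-x_{j-1}\|.\tag{8}$$
Because $w_j\in P_{j-1}$ and $w_{j-1}$ minimizes $\omega$ over $P_{j-1}$, we also have $\omega(w_j)-\omega(w_{j-1})\ge\frac12\|x_j-x_{j-1}\|^2$. Combining this with (8), the convexity of $\omega$, and (6), we get, for every $j<m$,
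$$\frac18\sum_{k=j+1}^{m-1}h_k^2\ \le\ \omega(w_m)-\omega(w_j)\ \le\ \langle\nabla\omega(w_m),w_m-w_j\rangle\ \le\ \lambda h_j.\tag{9}$$

Next we bound $h_1$. The point $(x_0,\phi(x_0))$ belongs to $P_1$, and $x_0$ is the point of $X$ closest to $q$. The optimality of $w_1$ therefore gives $(\sigma_1-c)^2\le(\phi(x_0)-c)^2$. Since $\phi(x_0)>c$, it follows that $\sigma_1\le\phi(x_0)$. By (5), we also have $\sigma_m\ge\ell_0(x_m)\ge\phi(x_0)-\lambda$. Thus
$$\lambda_1=\gamma(\sigma_1-c)\le\gamma(\sigma_m-c+\lambda)\le2\lambda,$$
and (5) and (8) yield
$$h_1\le2\lambda_1\le4\lambda.\tag{10}$$

For $1\le j\le m-1$, define
$$\eta_j=\min_{1\le k\le j}h_k,\qquad E_j=\sum_{k=j}^{m-1}\eta_k^2.$$
Applying (9) at an index that attains the minimum $\eta_j$ gives $\sum_{k=j+1}^{m-1}\eta_k^2\le8\lambda\eta_j$. By (10), $\eta_j^2\le4\lambda\eta_j$. Hence $E_j\le12\lambda\eta_j$.

Finally, set $\rho_0=0$ and $\rho_j=1/\eta_j$. This sequence is nondecreasing and bounded by $1/\delta$. Summation by parts gives
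$$\begin{aligned}
m-1&=\sum_{k=1}^{m-1}\eta_k^2\rho_k^2=\sum_{j=1}^{m-1}E_j\,(\rho_j^2-\rho_{j-1}^2)\\
&\le\sum_{j=1}^{m-1}12\lambda\eta_j\cdot2\rho_j\,(\rho_j-\rho_{j-1})=24\lambda\rho_{m-1}\le\frac{24\lambda}\delta,
\end{aligned}$$
which is (7). ∎
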